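# Beyond Chiseling: Untarnished Selection Can Halve the Sample Size Needed to Certify a Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-dependent subgroup is *untarnished* if, given the selection, the observations kept inside it are still an i.i.d. sample from it. The chiseling method of Cheng, Spector and Janson produces such subgroups by shrinking a region using only the data already removed. We ask how much more an arbitrary untarnished rule can achieve.

We construct a family of regression problems with three-valued outcomes and a known covariate law, together with a randomized rule that inspects every outcome and is nevertheless exactly untarnished under every distribution. On this family, the rule gives up only polylogarithmically many members of the optimal subgroup with high probability, and it asymptotically attains the best expected utility of any valid procedure. In the worst case over the family, chiseling is asymptotically no better than data splitting and needs twice the sample size to catch up.

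We also prove two limits, for finite sample spaces of any size. First, data splitting with $(2+o(1))n$ observations asymptotically reproduces any untarnished rule whenever the selected subgroup has mass much larger than $(\log n)/n$. Second, for untarnished rules that set observations aside without shrinking the region, $k$ observations chosen after seeing the outcomes can be simulated to any fixed accuracy by $O(k^{3/2})$ random ones. This order is sharp when $n\ge 10k^2$.

## 1 Introduction

### 1.1 Motivation

An analyst who finds a promising subgroup would like to test it as though it had been fixed in advance. Cheng, Spector and Janson (2025), hereafter CSJ, isolate a property that permits this. They call a selected region *untarnished* if, conditionally on the selection, the observations inside it are i.i.d. from the population restricted to that region. Their method, *chiseling*, repeatedly cuts away part of the region and lets the analyst study only what has been cut. It includes data splitting as a special case and performs much better in their experiments.

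CSJ close by asking whether further moves could be allowed, such as using outcomes to decide which points to reveal. Every extension that preserves untarnishedness belongs to one class: the rules, sequential or not, that leave the retained data i.i.d. under every distribution. One might expect that such a rule can learn only as much as a sequential analyst who spends the same data. We show that this is false, and we bound the possible gain.

### 1.2 Our contribution

**A separation (Theorem 1).** For each signal strength $h>0$ and level $\alpha$, we construct problems with outcomes in $\{-1,0,1\}$. Given $\lambda n$ observations, $\lambda\ge1$, the best worst-case normalized expected utilities have the following limits, where $z=\Phi^{-1}(1-\alpha)$.

| Class of procedures | Limit |
|---|---|
| All valid procedures | $\Phi(h\sqrt{\lambda}-z)$ |
| An untarnished rule followed by a sign test | $\Phi(h\sqrt{\lambda}-z)$ |
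| Chiseling with any conditionally valid tests | $\Phi(h\sqrt{\lambda-1}-z)$ |
| Data splitting | $\Phi(h\sqrt{\lambda-1}-z)$ |

For $\lambda=1$, $h=4$ and $\alpha=0.05$, the two values are about $0.99$ and $0.05$. The bound on chiseling holds even if the analyst sees all covariates in advance.

**A matching limit (Theorem 2).** On finite sample spaces, $(2+o(1))n$ observations let data splitting reproduce any untarnished rule on subgroups of mass much larger than $(\log n)/n$. For such subgroups, the worst-case gain in sample size is therefore exactly two.

**The value of choosing points by their outcomes (Theorem 3).** Suppose that a rule on a finite sample space sets observations aside but does not shrink the region. What it learns while spending at most $k$ observations can be simulated from $O(k^{3/2})$ random observations. A simple stratified rule attains this order when $n\ge10k^2$.

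The example in Theorem 1 is deliberately artificial. It identifies what untarnishedness permits and is not proposed as a practical method.

### 1.3 Related work

**Splitting and sequential selection.** Data splitting is classical (Cox, 1975), and sequentially cut regions appear in Fraser (1951). Data carving (Fithian, Sun and Taylor, 2014) improves on splitting by adjusting inference for the selection. The rules studied here need no adjustment.

**Stopping sets and local sets.** Untarnishedness is a distribution-free relative of the local sets of Schramm and Sheffield (2013). Last, Peccati and Yogeshwaran (2021, Appendix B) show that some Poisson stopping sets cannot be produced by regular continuous-time decision trees. Köhler-Schindler and Steif (2024) distinguish local sets from subcube partitions and decision trees. The qualitative difference between locality and sequential exploration is thus known. We determine its worst-case statistical cost.

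**Query complexity.** A partition of a Boolean cube into subcubes of codimension at most $k$ can be evaluated with $k^2$ queries, and a quadratic simulation extends to mixtures of partitions (Jain, Lee and Vishnoi, 2014). Polynomial separations, up to nearly quadratic, are known (Kothari, Racicot-Desloges and Santha, 2015; Ambainis, Kokainis and Kothari, 2016). Our polylogarithmic-versus-linear gap uses fractional weights, as in Jain and Klauck (2010). Our rule occasionally discards everything, so we make no claim about their partition bound.

**Borrowed tools.** The construction uses random overconstrained linear systems, additive secret sharing (Benaloh and Leichter, 1988), and encoding by inverting an extractor (Cheraghchi, Didier and Shokrollahi, 2012). Hiding information behind a search problem resembles the cheat sheets of Aaronson, Ben-David and Kothari (2016). Theorem 3 uses a variance fact of Hoeffding (1948) and the perturbations of Paninski (2008).

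## 2 Problem statement: untarnished selection

We observe i.i.d. points $Z_i=(X_i,Y_i)$, $i\in[n]$, from a law $P$ on a finite set $\mathcal X\times\mathcal Y$ with $\mathcal Y\subset\mathbb R$. For a region $R\subseteq\mathcal X$, write
$$\operatorname{Vol}(R)=P(X\in R),\qquad \mathcal U(R)=E[Y1\{X\in R\}],\qquad \mathcal U^*=\max_R\mathcal U(R).$$
The optimal subgroup is $R^*=\{x:E[Y\mid X=x]>0\}$.

A procedure reports a region $\hat R$, possibly empty. It is *valid* at level $\alpha$ if
$$P(\hat R\ne\emptyset,\ \mathcal U(\hat R)\le0)\le\alpha\quad\text{for every }P.$$
As in CSJ, we score it by its normalized expected utility $\rho(P)=E[\mathcal U(\hat R)]/\mathcal U^*$.

**Definition 1 (Untarnished rule).** A *selection rule* is a randomized map from the data to $\omega=(R,S,O)$. Here $R$ is a region, $S\subseteq[n]$ indexes the spent observations, and $O$ is a finite-valued message. We require $X_i\in R$ for all $i\notin S$. The rule is *untarnished* if, under every $P$ and conditionally on $\omega$, the retained points $(Z_i)_{i\notin S}$ are i.i.d. from $P(\cdot\mid X\in R)$.

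Our lower bound uses only the following features of chiseling.

**Definition 2 (Chiseling procedure).** A *chiseling procedure* produces regions $\mathcal X=R_0\supseteq\dots\supseteq R_m$, revealed index sets $\emptyset=S_0\subseteq\dots\subseteq S_m$, and tests $\phi_t\in\{0,1\}$. Let $\mathcal G_t$ be generated by auxiliary randomness, all covariates, and the outcomes indexed by $S_t$. We require:

1. The pair $(R_{t+1},S_{t+1})$ is $\mathcal G_t$-measurable.
2. The analyst's filtration $\mathcal F_t\subseteq\mathcal G_t$ includes $R_t$ and the values of the revealed points.
3. There are $\mathcal F_t$-measurable levels $\alpha_t\in[0,1]$ with $\prod_t(1-\alpha_t)\ge1-\alpha$ such that, under every $P$,
$$P(\phi_t=1\mid\mathcal F_t,\phi_0,\dots,\phi_{t-1})\le\alpha_t$$
whenever $\mathcal U(R_t)\le0$ and no earlier test has rejected.

We set $\phi_t=0$ if $R_t$ is empty. The procedure reports $R_\tau$, where $\tau$ is the first rejection time and $R_\infty=\emptyset$.

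This covers Algorithm 1 of CSJ with any learner, any allocation of $\alpha$, and any conditionally valid tests. It also covers random or covariate-weighted revealing at any stage. The tests may use all the data.

**Notation and conventions.** Logarithms are natural, $\Phi$ is the standard normal CDF, and $z=\Phi^{-1}(1-\alpha)$. We write $(a)_j=a(a-1)\cdots(a-j+1)$. For a rule, $K(\omega\mid\mathbf z)$ is the probability of output $\omega$ on the dataset $\mathbf z$, and $n_\omega=n-|S|$ is the number of retained points.

## 3 Main results

### 3.1 Overview of our approach

A rule may inspect the retained data as long as they do not affect the probability of the output it actually returns. Suppose that every dataset has approximately $M$ solutions to some search problem, and that each solution can be checked from a few observations. A rule can find all the solutions and return each with the same fixed probability, slightly below $1/M$. It then spends only the observations that check the returned solution.

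We design a search problem in which every solution identifies a harmful covariate marker. A sequential analyst must reveal almost $n$ observations to find a solution, and has learned almost nothing about the marker until then.

### 3.2 Untarnished rules need not be sequential

**Lemma 1 (Locality).**

(a) *Suppose that $K(\omega\mid\mathbf z)=w(\omega,\mathbf z_S)\prod_{i\notin S}1\{x_i\in R\}$ for some function $w$. Then the rule is untarnished, even when we also condition on $Z_S$.*

(b) *If a rule is untarnished, then for every $P$ and $\omega$, the quantity*
$$w_\omega(P)=E_{Z_S\sim P^{|S|}}K(\omega\mid Z_S,\mathbf z')$$
*is the same for all $\mathbf z'\in(R\times\mathcal Y)^{[n]\setminus S}$. In particular, $P(\omega)=w_\omega(P)\operatorname{Vol}(R)^{n_\omega}$.*

See Appendix A.1 for the proof. When $S=\{i:X_i\notin R\}$, part (a) gives untarnishedness in exactly the sense of CSJ.

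### 3.3 Chiseling can need twice the data

**Theorem 1 (Separation).** *Fix $\alpha\in(0,1)$ and $h>0$. For all large $n$ there are a finite set $\mathcal X_n$ and a family $\mathcal P_n$ of laws on $\mathcal X_n\times\{-1,0,1\}$, all with the same covariate law, with the following properties. Fix $\lambda\ge1$, and let the sample size be $n'=\lfloor\lambda n\rfloor$.*

(i) *There is an untarnished rule with $S=\{i:X_i\notin R\}$ that, with probability $1-o(1)$, spends only $O(\log^{15}n)$ of the observations in $R^*$. Followed by a one-sided sign test, it is valid in finite samples and satisfies*
$$\rho(P)\to\Phi(h\sqrt\lambda-z).$$
*These asymptotic statements are uniform over $\mathcal P_n$.*

(ii) *Every sequence of valid procedures satisfies*
$$\limsup_n\max_{P\in\mathcal P_n}\rho(P)\le\Phi(h\sqrt\lambda-z).$$

(iii) *Every sequence of chiseling procedures satisfies*
$$\limsup_n\min_{P\in\mathcal P_n}\rho(P)\le\Phi(h\sqrt{\lambda-1}-z).$$
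*Data splitting attains this limit.*

Chiseling therefore needs $\lambda=2$ to match what the untarnished rule achieves at $\lambda=1$. Appendices A.2 and A.3 contain the proof.

### 3.4 Design of the example

Set
$$\varepsilon=\frac1{\log n},\qquad d=\lceil\log^{13}n\rceil,\qquad N=\Big\lfloor\frac n{(1+\varepsilon)d}\Big\rfloor,\qquad \kappa=\lceil3\log^2n\rceil,$$
$$q=\Big\lfloor\frac{\binom N\kappa}{N\log^6n}\Big\rfloor,\qquad M=\frac{\binom N\kappa}q,\qquad r=\Big\lceil\frac{2\kappa M}N\Big\rceil.$$
Let $\mathbb F$ be a field with $n\le|\mathbb F|\le2n$, and put $\Sigma=\mathbb Z_q\times\mathbb F^{r(\kappa+1)}$. For large $n$,
$$N\log^6n\le M\le2N\log^6n\le n,\qquad \log|\Sigma|=O(\log^{11}n).$$
Throughout, $T$ ranges over the $\kappa$-element subsets of $[N]$.

**Lemma 2 (Public ingredients).** *For large $n$, the following objects exist.*

(a) *Numbers $c_T\in\mathbb Z_q$ with two properties. Call $T$ a **solution** for $a\in\mathbb Z_q^N$ if $\sum_{j\in T}a_j=c_T$. First, every $a$ has between $(1-\varepsilon)M$ and $(1+\varepsilon)M$ solutions. Second, all but a fraction $1/n$ of the vectors $a$ are **regular**, meaning that each $j$ lies in at most $r$ solutions.*

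(b) *Vectors $b_T\in\mathbb F^{r(\kappa+1)}$, any $r$ of which are linearly independent.*

(c) *A map $\operatorname{Ext}:\mathbb F_2^d\to\Sigma$ that takes each value with relative frequency in $(1\pm n^{-2})/|\Sigma|$ on every affine subspace of dimension at least $\varepsilon d$.*

See Appendix B.1 for the proof. These objects are fixed and known to every procedure.

**Covariates.** Put $\beta=(\log n)^{-1/2}$ and $\eta=h\sqrt{2/n}$. The covariate $X=(J,V,W)$ has three independent parts:

- a cell $J$, uniform on $[N]$;
- a vector $V$, uniform on $\mathbb F_2^d$;
- markers $(W_\theta)_{\theta\in\mathbb F}$, i.i.d. Bernoulli$(\beta)$.

**Outcomes.** The unknown parameters are a marker $\theta\in\mathbb F$ and keys $g_1,\dots,g_N\in\mathbb F_2^d$. Read the inner product $\langle g_J,V\rangle$ modulo two as $0$ or $1$. Define $P_{\theta,g}$ by
$$|Y|=\langle g_J,V\rangle,\qquad E[Y\mid X]=\langle g_J,V\rangle\,e(W_\theta),$$
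where $e(0)=\eta$ and $e(1)=-\eta(1-\beta)/\beta$.

Call $(a_j,s_j)=\operatorname{Ext}(g_j)$ the *secret* of cell $j$. The family $\mathcal P_n$ consists of the laws for which all keys are nonzero, $a$ is regular, and
$$\sum_{j\in T}\langle b_T,s_j\rangle=\theta\quad\text{for every solution }T\text{ for }a.\tag{1}$$
Appendix B.2 shows that this family is nonempty. Under each of its laws,
$$P(Y\ne0)=\tfrac12,\qquad EY=0,\qquad \mathcal U^*=(1-\beta)\eta/2.$$
Since $EY=0$, we also have $|\mathcal U(R)|\le\mathcal U^*$ for all $R$.

> **Algorithm 1 (Selecting a random solution).**
>
> 1. For each cell $j$, solve $\langle g,V_i\rangle=|Y_i|$ over the observations with $J_i=j$. Let $\hat g_j$ be the answer if it exists and is unique, and $0$ otherwise. Put $(\hat a_j,\hat s_j)=\operatorname{Ext}(\hat g_j)$.
> 2. Draw at most one set $T$, giving each solution for $\hat a$ probability $1/((1+\varepsilon)M)$. If none is drawn, return $R=\emptyset$.
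> 3. Otherwise put $\hat\theta=\sum_{j\in T}\langle b_T,\hat s_j\rangle$ and return $R=\{J\notin T,\ W_{\hat\theta}=0\}$.
>
> In both cases $S=\{i:X_i\notin R\}$.

Lemma 2(a) makes Step 2 well defined on every dataset, including datasets that no law in $\mathcal P_n$ could generate.

### 3.5 Twice the data is enough

To imitate an untarnished rule, one can run it on a first sample and replace its retained points with points from a second sample. The difficulty is that the rule may favor regions containing unusually many observations. For instance, Lemma 1(a) allows it to select the most populated cell of a fixed partition. The next theorem controls this effect, however complex the regions are.

**Theorem 2 (Simulation by data splitting).** *Suppose that a procedure applies an untarnished rule to $n$ observations and then decides whether to report $R$, using $\omega$, the retained points, and independent randomness. For each $\delta\in(0,1]$, there is a data splitting procedure with $n$ training points and $\lceil(1+\delta)n\rceil$ test points with the following property.*

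*Under every $P$, the procedures can be coupled so that they select the same $R$, the second reports either $\emptyset$ or the same region as the first, and*
$$P(\operatorname{Vol}(R)\ge v,\ \text{the reports differ})\le\frac2v\exp\Big(-\frac{\delta^2nv}{20}\Big)\qquad\text{for all }v\in(0,1].$$
*In particular, the second procedure is valid if the first is.*

See Appendix A.4 for the proof. If $nv/\log n\to\infty$, the bound tends to zero with $\delta=(\log n/(nv))^{1/4}=o(1)$. Algorithm 1 selects regions of mass tending to one, so the factor two in Theorem 1 is optimal in this range.

### 3.6 Choosing points by their outcomes

Call an untarnished rule an *untarnished split* if it always has $R=\mathcal X$. Its message may be a fitted model or a subgroup to be tested later. Let $O_k=O$ when $|S|\le k$, and let $O_k$ be a separate failure symbol otherwise.

**Theorem 3 (The exponent $3/2$).**

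(i) *For every untarnished split, $1\le k\le n$, and integer $t\ge3k^{3/2}$, there is a randomized function of $t$ i.i.d. observations whose law is within total variation distance $(k^{3/2}/t)^{1/2}$ of the law of $O_k$, under every $P$.*

(ii) *For every even $k\ge8$ and $n\ge10k^2$, there is an untarnished split for which every randomized function of at most $k^{3/2}/12$ observations has total variation error greater than $1/4$ under some $P$.*

See Appendix A.5 for the proof. Thus a superpolynomial gap, as in Theorem 1, cannot arise from splits alone. Part (i) rests on a variance bound that involves no moment of the kernel beyond the first.

**Lemma 3 (Nonnegative U-statistics).** *Let $\psi\ge0$ be a symmetric kernel of order $k$ on a finite set, with $E_{Q^k}\psi\le1$ for every law $Q$. Under every $P$, its U-statistic on $t\ge3k^{3/2}$ observations satisfies*
$$\operatorname{Var}(U_t)\le2k^{3/2}/t.$$

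See Appendix B.3 for the proof.

## 4 Discussion

Keeping the test data exactly i.i.d. and selecting sequentially are different restrictions. In our example, the first is asymptotically free, while the second costs $n$ observations. Several questions remain.

- *Does the separation occur in familiar models?* Our construction uses the magnitude of a three-valued outcome to carry a code. We have not proved an analogue for binary outcomes or smooth regression functions.
- *Can the rule be computationally efficient?* Algorithm 1 searches over quasipolynomially many sets, and its ingredients come from the probabilistic method.
- *What are large splits worth?* Theorem 3(i) holds for all $k\le n$, but the matching example requires $n\ge10k^2$.

## Appendix A: Proofs of main results

### A.1 Preliminary results

*Proof of Lemma 1.* In (a), the joint probability of $\omega$ and $\mathbf z$ is a function of $(\omega,\mathbf z_S)$ times $\prod_{i\notin S}P(z_i)1\{x_i\in R\}$. This gives the required conditional law.

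For (b), first let $P$ have full support. Untarnishedness says that
$$E\,K(\omega\mid Z_S,\mathbf z')\prod_{i\notin S}P(z_i')=P(\omega)\prod_{i\notin S}\frac{P(z_i')}{\operatorname{Vol}(R)}.$$
Cancelling the probabilities $P(z_i')$ proves the claim. The expectation on the left is a polynomial in $P$, so the claim extends to every $P$ by continuity. ∎

For the construction, put
$$d_0=\lfloor(1-\varepsilon)d\rfloor,\qquad B=\lfloor(1-\varepsilon)^2Nd_0/2\rfloor=(1-o(1))\,n/2.$$

**Lemma 4 (The marker is hidden).** *Consider a randomized algorithm that makes finitely many adaptive queries of the form $\langle g_j,v\rangle$ and stops, at the latest, on receiving its $B$th answer equal to $1$. Suppose that it outputs a list $\mathcal L\subseteq\mathbb F$ of size at most $\ell$. For large $n$, some $P_{\theta,g}\in\mathcal P_n$ satisfies*
$$\Pr(\theta\in\mathcal L)\le2(\ell+3)/n.$$

This is proved in Appendix B.2.

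We also need a likelihood ratio calculation. Let $\Lambda_j$ be a product of $j$ independent variables, each uniform on $\{1-\eta,1+\eta\}$. For $c>0$, put
$$f_c(j)=E(\Lambda_j-c)_+=1-E\min(\Lambda_j,c).$$
This is at most one and, by Jensen's inequality, nondecreasing in $j$. If $j_n\eta^2\to u^2$ with $u\ge0$, the central limit theorem gives $\log\Lambda_{j_n}\Rightarrow\mathcal N(-u^2/2,u^2)$. Taking $c=\exp(uz-u^2/2)$ therefore gives
$$c\alpha+f_c(j_n)\to\Phi(u-z).\tag{2}$$
This includes $u=0$, where $c=1$ and the limit is $\alpha$.

### A.2 Proof of Theorem 1(i)

A nonempty output $R$ of Algorithm 1 determines $T$ and $\hat\theta$. Whether $T$ is a solution, and the value of $\hat\theta$ it produces, depend only on observations in the cells of $T$. These observations lie outside $R$. For the empty output, all observations are spent. Lemma 1(a) therefore shows that the rule is untarnished.

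Apply the randomized level-$\alpha$ one-sided binomial test to the signs of the nonzero retained outcomes. If there are none, this test rejects with probability $\alpha$. Given $\omega$ and the number of nonzero outcomes, the signs are i.i.d. When $\mathcal U(R)\le0$, each is positive with probability at most $1/2$. The procedure is thus valid.

Now let $P\in\mathcal P_n$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every cell has between $(1+\varepsilon/2)d$ and $4\lambda d$ observations. Given these counts, the vectors $V_i$ in a particular cell fail to span $\mathbb F_2^d$ with probability at most $2^d2^{-(1+\varepsilon/2)d}$. Hence all keys are recovered with probability $1-o(1)$.

Step 2 draws a solution with probability at least $(1-\varepsilon)/(1+\varepsilon)$, and (1) then gives $\hat\theta=\theta$. On this event, at most $4\lambda d\kappa=O(\log^{15}n)$ observations in $R^*$ are spent, and
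$$\mathcal U(R)=(1-\kappa/N)\,\mathcal U^*.$$
Since $\beta\to0$, the number of retained observations is $(1-o_P(1))\lambda n$. By untarnishedness, each is nonzero with probability $1/2$, and nonzero outcomes have mean $\eta$. The power of the sign test therefore tends to $\Phi(h\sqrt\lambda-z)$.

The exceptional events contribute $o(1)$ to $\rho(P)$ because $|\mathcal U|\le\mathcal U^*$. All the estimates are uniform over $\mathcal P_n$. ∎

### A.3 Proof of Theorem 1(ii) and (iii)

For $P=P_{\theta,g}\in\mathcal P_n$, obtain $P^0$ by replacing $e(0)$ with $0$. Every region has nonpositive utility under $P^0$. The likelihood ratio of one observation is
$$\frac{dP}{dP^0}=1+\eta Y1\{W_\theta=0\}.$$
Call a point *informative* if $W_\theta=0$ and $\langle g_J,V\rangle=1$. This property depends only on its covariates.

**Part (ii).** Let $\Lambda$ be the likelihood ratio of the sample, let $\nu$ count its informative points, and let $A=\{\hat R\ne\emptyset\}$. Validity gives $P^0(A)\le\alpha$. Since $\Lambda1_A\le c1_A+(\Lambda-c)_+$,
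$$\rho(P)\le P(A)\le c\alpha+Ef_c(\nu).$$
With probability $1-o(1)$, at most $n'/2+n^{2/3}$ outcomes are nonzero. Applying (2) with $u=h\sqrt\lambda$ proves the claim.

**Part (iii).** Let $\sigma$ be the first stage at which at least $B$ nonzero outcomes have been revealed, with $\sigma=\infty$ if there is none. We treat reports before and after $\sigma$ separately.

*Step 1: Regions before $\sigma$ have negligible utility.* For $\vartheta\in\mathbb F$, define
$$u_\vartheta(R)=E\Big|E\big[e(W_\vartheta)1\{X\in R\}\mid J,V\big]\Big|.$$
This quantity depends only on the known covariate law, and $\mathcal U(R)\le u_\theta(R)$ under $P_{\theta,g}$.

The variables $e(W_\vartheta)$ are independent and centered, with variance at most $\eta^2/\beta$. Jensen's inequality and Bessel's inequality, applied conditionally on $(J,V)$, give
$$\sum_\vartheta u_\vartheta(R)^2\le\eta^2/\beta.\tag{3}$$
Since $|e|\le\eta/\beta$, any $R'\subseteq R$ also satisfies
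$$|u_\vartheta(R)-u_\vartheta(R')|\le(\eta/\beta)\operatorname{Vol}(R\setminus R').\tag{4}$$

Consider the list
$$\mathcal L=\{\vartheta:u_\vartheta(R_t)>2\beta\eta\text{ for some }t<\sigma\}.$$
Group the nested regions by the value of $\lfloor\operatorname{Vol}(R_t)/\beta^2\rfloor$, and choose one representative from each of the at most $2\beta^{-2}$ groups. By (4), every $\vartheta\in\mathcal L$ has $u_\vartheta>\beta\eta$ on some representative. By (3), each representative accounts for at most $\beta^{-3}$ such markers. Thus $|\mathcal L|\le2\beta^{-5}$.

Let $P^{\rm ref}$ have the same covariates and magnitudes as $P$, but independent fair signs. Under this law, $\mathcal L$ can be generated by an algorithm of the kind in Lemma 4. The algorithm draws the covariates, signs and auxiliary randomness itself. It queries each magnitude when that point is revealed, and stops at the $B$th nonzero answer. Hence, for some member of $\mathcal P_n$,
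$$P^{\rm ref}(\theta\in\mathcal L)=O(\beta^{-5}/n).$$
Fix this member. The likelihood ratio of its sample against $P^{\rm ref}$ has second moment at most
$$(1+\eta^2/\beta)^{n'}\le\exp(2\lambda h^2/\beta)=n^{o(1)}.$$
The Cauchy–Schwarz inequality gives $P(\theta\in\mathcal L)=o(1)$. When $\theta\notin\mathcal L$, every region before $\sigma$ has normalized utility at most $4\beta/(1-\beta)$. Consequently,
$$\rho(P)\le P(\sigma\le\tau<\infty)+o(1).\tag{5}$$

*Step 2: Later tests have total conditional level at most $\alpha$.* Fix a stage $s$, and let $\mathcal A_t$ be generated by $\mathcal F_t$ and $\phi_0,\dots,\phi_{t-1}$. For $s\le t\le m+1$, put
$$D_t=1\{\tau\ge t\}\prod_{i=s}^{t-1}(1-\alpha_i)^{-1}.$$
Conditional validity gives $E^0[D_{t+1}\mid\mathcal A_t]\ge D_t$ for $t\le m$. The budget condition gives $D_{m+1}\le1\{\tau=\infty\}/(1-\alpha)$. Therefore $P^0(\tau=\infty\mid\mathcal A_s)\ge(1-\alpha)1\{\tau\ge s\}$, and so
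$$P^0(s\le\tau<\infty\mid\mathcal F_s)\le\alpha.\tag{6}$$

*Step 3: Only unrevealed points supply power.* Factor the sample likelihood ratio of $P$ against $P^0$ as $L\Lambda$, where $L$ comes from the points in $S_s$. Both $L$ and $\{\sigma=s\}$ are $\mathcal F_s$-measurable. Let $\nu_s$ count the informative points outside $S_s$.

For any index set $I$, the event $\{S_s=I\}$ does not depend on outcomes outside $I$. Given $\mathcal G_s$, the unrevealed outcomes are therefore independent and keep their original laws given their covariates. In particular, under $P^0$ the conditional law of $\Lambda$ is that of $\Lambda_{\nu_s}$, which has mean one. The pointwise inequality from part (ii), together with (6), yields
$$\begin{aligned}
P(\sigma=s,\ s\le\tau<\infty)
&\le E^0\big[L\,1\{\sigma=s\}\,(c\alpha+f_c(\nu_s))\big]\\
&=E\big[1\{\sigma=s\}\,(c\alpha+f_c(\nu_s))\big].
\end{aligned}$$
Outside an event of probability $o(1)$, whenever $\sigma<\infty$ we have
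$$\nu_\sigma\le j_n:=\lceil n'/2+n^{2/3}-B\rceil=(\lambda-1)n/2+o(n).$$
Summing over $s$ gives $P(\sigma\le\tau<\infty)\le c\alpha+f_c(j_n)+o(1)$. Equations (2) and (5) prove the upper bound.

To attain the limit, run Algorithm 1 on $n$ training observations. Then apply the sign test to those of the remaining $n'-n$ observations that fall in $R$. The calculation in Appendix A.2 gives the limit $\Phi(h\sqrt{\lambda-1}-z)$. ∎

### A.4 Proof of Theorem 2

Run the rule on the training sample to obtain $\omega$. If fewer than $n_\omega$ test points fall in $R$, report $\emptyset$. Otherwise apply the original decision to the first $n_\omega$ such points.

Given $\omega$ and the availability of enough points, the replacements are i.i.d. from $P(\cdot\mid X\in R)$. They can therefore be coupled to equal the retained points of the original procedure. It remains to bound the probability that there are too few.

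We first show that, for $1\le j\le n$,
$$E\left[\frac{\binom{n_\omega}j}{\binom nj}\operatorname{Vol}(R)^{1-j};\ \operatorname{Vol}(R)>0\right]\le1.\tag{7}$$
Fix $I\subseteq[n]$ of size $j$. Give the rule a modified dataset whose entries in $I$ are all copies of a single draw from $P$, with the other entries drawn independently. By Lemma 1(b), an output $\omega$ with $S\cap I=\emptyset$ and $\operatorname{Vol}(R)>0$ now has probability
$$w_\omega(P)\operatorname{Vol}(R)^{n_\omega-j+1}=P(\omega)\operatorname{Vol}(R)^{1-j}.$$
These probabilities sum to at most one. Averaging over $I$ proves (7).

Take $j=\lceil\delta nv/4\rceil$. Suppose that $\operatorname{Vol}(R)\ge v$ and $n_\omega\ge(1+\delta/2)n\operatorname{Vol}(R)$. Then the integrand in (7) is at least
$$\Big(\frac{n_\omega-j+1}n\Big)^j\operatorname{Vol}(R)^{1-j}\ge v(1+\delta/4)^j\ge v\,e^{\delta^2nv/20}.$$
This event thus has probability at most $v^{-1}e^{-\delta^2nv/20}$.

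Given $\omega$, the number of test points in $R$ is binomial with mean at least $(1+\delta)n\operatorname{Vol}(R)$. When $\operatorname{Vol}(R)\ge v$, Chernoff's inequality bounds its probability of falling below $(1+\delta/2)n\operatorname{Vol}(R)$ by $e^{-\delta^2nv/16}$. Adding the two bounds completes the proof. ∎

### A.5 Proof of Theorem 3

**Part (i).** Fix a point $z^\circ$ of the sample space. For each $S$ with $|S|\le k$, place $z_1,\dots,z_{|S|}$ in the positions of $S$ and place $z^\circ$ everywhere else. Evaluate $K((\mathcal X,S,o)\mid\cdot)$ on this dataset, sum over $S$, and symmetrize in $z_1,\dots,z_k$. This defines a kernel $\psi_o\ge0$. Lemma 1(b) gives
$$E_{Q^k}\psi_o=Q(O=o,\ |S|\le k)\quad\text{for every }Q.$$
Hence Lemma 3 applies to $\psi=\sum_o\psi_o$.

Let $U_{t,o}$ be the U-statistic of $\psi_o$, and put $U_t=\sum_oU_{t,o}$. Output $o$ with probability $U_{t,o}/\max(1,U_t)$, and output failure with the remaining probability. Each message then has probability at most its target probability. The total variation error is therefore
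$$E(U_t-1)_+\le E(U_t-EU_t)_+\le\tfrac12\sqrt{\operatorname{Var}(U_t)}\le(k^{3/2}/t)^{1/2}.$$

**Part (ii).** Let $X$ be constant, and let $Y\in[k]$ have probabilities $p_y$. Assign probability $(k/n)^k$ to every set $S$ of $k$ observations containing each outcome value exactly once. The number of such sets is the product of the $k$ outcome counts, which is at most $(n/k)^k$. Assign the remaining probability to $S=[n]$, and use a constant message.

This split is untarnished by Lemma 1(a), and
$$P(|S|=k)=\frac{(n)_k}{n^k}\prod_{y=1}^k(kp_y).$$
Under the uniform law, this is at least $1-k^2/(2n)\ge0.95$.

Now pair the outcome values and put $\gamma^2=6/k$. Give pair $i$ the probabilities $(1\pm\xi_i\gamma)/k$, where $\xi_i\in\{-1,1\}$. Under each of these laws,
$$P(|S|=k)\le(1-\gamma^2)^{k/2}\le e^{-3}<0.05.$$
A simulator with error at most $1/4$ would thus distinguish the uniform law from the mixture over $\xi$ with advantage at least $0.4$.

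For $t$ observations and independent uniform sign vectors $\xi,\xi'$, the chi-squared divergence of this mixture from the uniform law is
$$E\Big(1+\frac{2\gamma^2}k\sum_{i=1}^{k/2}\xi_i\xi_i'\Big)^t-1\le\cosh(2t\gamma^2/k)^{k/2}-1\le e^{36t^2/k^3}-1.$$
If $t\le k^{3/2}/12$, the total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<0.27$, a contradiction. ∎

## Appendix B: Proofs of supporting lemmas

### B.1 Proof of Lemma 2

(a) Draw the $c_T$ independently and uniformly. For fixed $a$, the solution indicators are i.i.d. Bernoulli$(1/q)$. Their sum differs from $M$ by more than $\varepsilon M$ with probability at most
$$2e^{-\varepsilon^2M/3}\le2e^{-N\log^4n/3}.$$
There are only $q^N=\exp(O(N\log^3n))$ vectors $a$, so the first property holds with probability $1-o(1)$.

The number of solutions containing a given $j$ is binomial with mean $\kappa M/N$. A fixed $a$ is therefore irregular with probability at most $Ne^{-\kappa M/(3N)}=o(1/n)$. Markov's inequality gives the second property with probability $1-o(1)$.

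(b) Choose each vector outside the span of every collection of at most $r-1$ earlier vectors. These spans cover at most $(\binom N\kappa|\mathbb F|)^{r-1}<|\mathbb F|^{r(\kappa+1)}$ vectors, so a choice always exists.

(c) Draw $\operatorname{Ext}$ uniformly at random. On an affine subspace of dimension at least $\varepsilon d$, the number of preimages of a given value is binomial with mean at least $2^{\varepsilon d}/|\Sigma|\ge2^{\varepsilon d/2}$. The required estimate fails with probability at most $2\exp(-n^{-4}2^{\varepsilon d/2}/3)$. A union bound over the at most $2^{d^2+d}|\Sigma|$ pairs of a subspace and a value finishes the proof. ∎

### B.2 Proof of Lemma 4

**A prior.** Draw $\theta\in\mathbb F$ and $a\in\mathbb Z_q^N$ independently and uniformly. If $a$ is regular, draw $s=(s_j)$ uniformly subject to (1). Otherwise draw $s$ uniformly without constraints. Finally, draw each $g_j$ independently and uniformly from $\operatorname{Ext}^{-1}(a_j,s_j)$.

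Suppose that $a$ is regular and that $C\subseteq[N]$ contains no solution. By Lemma 2(b), for each $j$ the values $\langle b_T,s_j\rangle$ over solutions $T\ni j$ can be prescribed arbitrarily. Every solution has a member outside $C$, so the linear map
$$(s_j)_{j\notin C}\longmapsto\Big(\sum_{j\in T\setminus C}\langle b_T,s_j\rangle\Big)_{T\text{ a solution}}$$
is onto. Taking $C=\emptyset$ shows that the prior is well defined. In general, every value of $s_C$ has the same number of extensions satisfying (1), so $s_C$ is uniform given $(\theta,a)$. It is also uniform when $a$ is irregular.

Whether $C$ contains a solution depends only on $a_C$. Consequently,
$$\Pr\big((a_j,s_j)_{j\in C}=x\mid\theta\big)=|\Sigma|^{-|C|}\tag{8}$$
for every assignment $x$ under which $C$ contains no solution.

The prior gives $\mathcal P_n$ probability at least $1-1/n-2N|\Sigma|2^{-d}$, which exceeds $1/2$ for large $n$. It thus suffices to prove $\Pr(\theta\in\mathcal L)\le(\ell+3)/n$ under the prior.

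**Opening cells.** Fix the algorithm's randomness. Whenever its query vectors in a cell $j$ reach rank $d_0$, *open* the cell by appending the whole key $g_j$ to the transcript. Call a transcript *clean* if its set of opened cells contains no solution.

Compare the prior with an *ideal experiment*, in which $\theta,g_1,\dots,g_N$ are independent and uniform. In that experiment, every rank-increasing query returns a fresh fair bit. By Hoeffding's inequality, except with probability $Ne^{-\varepsilon^2d_0/2}$, every opened cell has returned at least $(1-\varepsilon)d_0/2$ ones. The limit of $B$ ones then allows at most $N_0=\lfloor(1-\varepsilon)N\rfloor$ opened cells.

Just before a key is disclosed, it is conditionally uniform on an affine subspace of dimension $d-d_0\ge\varepsilon d$. By Lemma 2(c), its $a_j$ takes any specified value with conditional probability at most $2/q$. The $i$th opened cell completes $\binom{i-1}{\kappa-1}$ sets $T$, each of which is a solution for exactly one value of $a_j$. The first $N_0$ opened cells therefore contain a solution with probability at most
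$$\frac2q\binom{N_0}\kappa\le2M(1-\varepsilon)^\kappa\le2n^{-2}.$$
For large $n$, the ideal transcript is thus clean with probability at least $1-1/n$. It is independent of $\theta$, so
$$\Pr\nolimits_{\rm ideal}(\text{clean},\ \theta\notin\mathcal L)\ge1-(\ell+1)/n.\tag{9}$$

**Comparison with the prior.** A given transcript occurs exactly when $g$ lies in a product set $\prod_jA_j$. For an opened cell, $A_j$ is a singleton. For an unopened cell, it is an affine subspace of dimension at least $\varepsilon d$.

Under the prior, the keys are independent given $\theta$ and the secrets. For an unopened cell, Lemma 2(c) gives
$$\Pr(g_j\in A_j\mid a_j,s_j)\ge(1-2n^{-2})\,|A_j|\,2^{-d}.$$
For an opened cell with $A_j=\{v\}$, it gives
$$\Pr(g_j=v\mid a_j,s_j)\ge(1-2n^{-2})\,|\Sigma|\,2^{-d}\,1\{\operatorname{Ext}(v)=(a_j,s_j)\}.$$
Multiply these bounds and average over the secrets given $\theta$. For a clean transcript, (8) cancels the factors $|\Sigma|$. Its probability given $\theta$ is therefore at least $(1-2n^{-2})^N\ge1-2/n$ times its ideal probability.

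Together with (9), this gives $\Pr(\theta\in\mathcal L)\le(\ell+3)/n$ under the prior. Averaging over the algorithm's randomness and conditioning on $\mathcal P_n$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Let $t\ge2k$, and fix the first $k$ observations $\mathbf z=(z_1,\dots,z_k)$. Let $\bar\psi_j$ be the expectation of $\psi$ on $j$ uniformly chosen distinct entries of $\mathbf z$ and $k-j$ fresh draws from $P$. Then
$$E[U_t\mid\mathbf z]=\sum_{j=0}^kp_j\bar\psi_j,\qquad p_j=\binom kj\frac{(k)_j(t-k)_{k-j}}{(t)_k}.$$

Put $u=k/(t-k+1)$, and consider the mixture
$$Q=(1-u)P+\frac uk\sum_{i=1}^k\delta_{z_i}.$$
Among $k$ draws from this mixture, the probability that exactly $j$ come from the second component, with distinct indices, is
$$p_j'=\binom kju^j(1-u)^{k-j}\frac{(k)_j}{k^j}.$$
Since $\psi\ge0$, we have $\sum_jp_j'\bar\psi_j\le E_{Q^k}\psi\le1$. The choice of $u$ gives
$$\frac{p_{j+1}/p_{j+1}'}{p_j/p_j'}=\frac{t-2k+1}{t-2k+j+1}\le1.$$
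It follows that
$$E[U_t\mid\mathbf z]\le\frac{p_0}{p_0'}\le\Big(\frac{1-k/t}{1-u}\Big)^k=\Big(1+\frac{k^2-k}{t(t-2k+1)}\Big)^k.$$

At $t_0=\lceil3k^{3/2}\rceil$, the right side is at most $e^{1/3}$. Write $\mu=E\psi$. By symmetry,
$$EU_{t_0}^2=E[\psi(Z_1,\dots,Z_k)\,U_{t_0}]\le e^{1/3}\mu.$$
Thus $\operatorname{Var}(U_{t_0})\le e^{1/3}\mu-\mu^2\le e^{2/3}/4<1/2$.

For any square-integrable kernel of order $k$, the quantity $t\operatorname{Var}(U_t)$ is nonincreasing in $t\ge k$ (Hoeffding, 1948, Theorem 5.2). Since $t_0\le4k^{3/2}$, every $t\ge t_0$ satisfies
$$\operatorname{Var}(U_t)\le\frac{t_0}{2t}\le\frac{2k^{3/2}}t.\qquad ∎$$
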